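\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\M{{\mathcal M}}
\def\V{{\mathcal V}}
\def\F{{\mathcal F}}
\def\B{{\mathcal C}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Calibration Bands under Noisy and Unknown Rankings\\ within the Exponential Dispersion Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calibration band encloses the true means of a sample of responses with prescribed confidence. Delong et al.~(2025) built such bands for the exponential dispersion family, assuming that the ordering of the true means is known exactly. We determine the cost of weakening and of removing this assumption, for a known cumulant function and dispersion parameter.

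First, we let each mean independently fall on each side of a non-decreasing trend with probability up to $\eta$, and we construct a simultaneous band for the trend that is valid at every sample size. Suppose that the means in fact follow a smooth curve with positive slope and that $\eta$ is bounded away from one. Away from the boundary, the width is then of order $\max\{(\log n/n)^{1/3},(\eta^2\log n/n)^{1/5}\}$ for non-binary responses, and $\max\{(\log n/n)^{1/3},\eta\}$ for binary ones. Neither order can be improved.

Second, we drop the ranking and ask for a band that contains the true mean function outside a set of features of probability $\varepsilon$. For non-atomic features, such bands cannot shrink in the binary case. In the non-binary case, their optimal width has order $n^{-1/4}$, and we find the exact constant for their distance to the true means. Our band attains it when centered at an estimate with error $o(n^{-1/4})$. Volumes lie in a compact set throughout. The means are confined to a compact range in the results on width, but not in those on coverage.
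\end{abstract}

\section{Introduction}

A regression model is {\it calibrated} if its mean estimates agree with the true conditional means. In insurance pricing, for instance, this says that no group of policyholders subsidizes another one. A {\it calibration band} tells us how far from this ideal a model can be, as it encloses the true means with a given confidence. Such bands were obtained by Yang--Barber \cite{YB} for sub-Gaussian responses and by Dimitriadis et al.~\cite{Dim} for binary responses. Delong et al.~\cite{DGW} extended the latter construction to the exponential dispersion family (EDF). For a smooth increasing curve in Gaussian noise, D\"umbgen \cite{Due} showed that the optimal width has order $(\log n/n)^{1/3}$.

The bands of Delong et al.~\cite{DGW} require a {\it ranking function} that orders all true means correctly. These authors point out that such a function is rarely available, and their first open question concerns its role. The requirement is a serious one, because a single mean lying far below its neighbors can pull down the upper bound at all smaller ranks. Under a wrong ranking, the band of Yang--Barber \cite{YB} still covers the isotonic projection of the means. However, this does not tell us whether the means are close to their projection. For binary responses and non-atomic features, Barber \cite{Bar} proved that confidence intervals for an unrestricted mean function cannot shrink at all; see also Lee--Barber \cite{LB}.

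We show that the rest of the EDF behaves differently, and we quantify what a ranking is worth. A mixture of Bernoulli distributions is again a Bernoulli distribution, so ranking errors can leave no trace. In any other member of the EDF with known dispersion, they produce overdispersion. We turn this into finite-sample bounds in two settings.

The first setting is a {\it noisy ranking}, where each mean independently lies below, or above, a non-decreasing trend with probability at most $\eta$. The value $\eta=0$ is the assumption of \cite{DGW}, whereas $\eta=1/2$ only asks for correctly ordered medians. Our band covers the trend at all ranks simultaneously (Theorem \ref{theo valid}). At means following a smooth curve with positive slope, its width has the optimal order (Corollary \ref{cor rates}). This order has a phase transition. Protection against ranking errors is free up to $\eta\asymp(\log n/n)^{1/3}$. Beyond this point, the width is of order $(\eta^2\log n/n)^{1/5}$ for non-binary responses and of order $\eta$ for binary ones. For the usual unbounded families with equal volumes, the band also closes in on the quantile curves of the true means under a fixed, bounded ranking noise that varies continuously with the rank (Theorem \ref{theo consistent}).

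The second setting has {\it no ranking}, and the true mean function is an arbitrary measurable function. For non-binary responses, we build a band around any given regression function that misses the true means on a fraction at most $\varepsilon$ of the population. For means in a compact range, its width is at most of the order of the error of that regression function plus $n^{-1/4}$ (Theorem \ref{theo free}). For non-atomic features, the term $n^{-1/4}$ is unavoidable at every such mean function, and we identify its exact constant (Theorems \ref{theo length} and \ref{theo sharp}). Thus, approximate calibration can be certified without any ranking or smoothness assumption.

The work closest to our first setting is Wang et al.~\cite{WCG}. They study a single Gaussian location parameter when an unknown fraction of the means is shifted, and they find that confidence intervals have length of order at least $n^{-1/4}$. D\"umbgen--L\"uthi \cite{DL} give bands for monotone quantile curves of the observed responses, while our quantiles concern the unobserved means. Ignatiadis--Wager \cite{IW} use convex optimization for inference on a single mixing distribution. In the second setting, the order $n^{-1/4}$ is familiar from confidence balls with known variance; we refer to Li \cite{Li}, Baraud \cite{Baraud} and Robins--van der Vaart \cite{RV}. It also appears in tests for overdispersion, see Cox \cite{Cox}. Bands covering most points are studied by Cai et al.~\cite{CLM}, and Armstrong et al.~\cite{AKP} derive average coverage from a second moment. To our knowledge, the phase transition, the finite-sample constructions for the whole EDF and the exact constant are new.

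\medskip
{\bf Organization.} Section \ref{sec model} defines noisy rankings, and Section \ref{sec scores} derives the two properties of the EDF on which our results rest. Section \ref{sec bands} constructs the bands under a noisy ranking and studies their width. Section \ref{sec free} removes the ranking. Section \ref{sec tests} describes the resulting tests, and Section \ref{sec conclusion} concludes. The proofs are collected in the appendix.

\section{Noisy rankings within the exponential dispersion family}\label{sec model}

We work with densities of the form
\begin{equation}\label{density}
y\mapsto\exp\left\{\frac{y\theta-\kappa(\theta)}{\varphi/v}+a(y;v/\varphi)\right\},
\end{equation}
relative to a $\sigma$-finite measure that does not depend on $\theta$; see J{\o}rgensen \cite{Jor}. Here $v$ is the volume and $\varphi$ is the dispersion parameter. The effective domain $\Theta$ consists of all $\theta$ for which \eqref{density} can be normalized. The following assumption holds throughout.

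\begin{ass}
The cumulant function $\kappa$ and the dispersion parameter $\varphi$ are known, $\Theta$ has a non-empty interior $\mathring\Theta$, and the distributions are not point masses. All volumes belong to a compact set $\V\subset(0,\infty)$ of values for which \eqref{density} is defined. The significance level satisfies $\alpha\in(0,1/2)$.
\end{ass}

Let $\M=\kappa'(\mathring\Theta)$ be the mean parameter space and $V=\kappa''\circ(\kappa')^{-1}$ the variance function. We write $P_{\mu,v}$ for the distribution with mean $\mu\in\M$ and volume $v$. Its expectation operator is $\E_{\mu,v}$ and its variance is $\sigma^2(\mu,v)=\varphi V(\mu)/v$.

We call the responses {\it binary} if the support of $P_{\mu,v}$ has two points for every $v\in\V$, and {\it non-binary} if it has at least three points for every $v\in\V$. Binary responses are affine transformations of Bernoulli variables.

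To describe a noisy ranking, consider independent pairs $(\mu_i,Y_i)_{i=1}^n$ with
\begin{equation}\label{model}
\mu_i\sim G_i\qquad\text{and}\qquad Y_i\mid\mu_i\sim P_{\mu_i,v_i}.
\end{equation}
The $G_i$ are unknown distributions on $\M$, and only the responses and volumes are observed. This model arises from any i.i.d.~regression sample. Indeed, sort the sample by a given ranking function, and condition on the values of this function and on the volumes. Then $G_i$ is the conditional distribution of the true mean at rank $i$.

\begin{defi}
Let $\eta\in[0,1)$. A sequence $q_1\le\dots\le q_n$ in $\M$ is an $\eta$-trend if
\[
\p(\mu_i<q_i)\le\eta\quad\text{and}\quad\p(\mu_i>q_i)\le\eta,\qquad\text{for all }1\le i\le n.
\]
A band $(L_i,U_i)_{i=1}^n$ is $\eta$-honest if $\p(L_i\le q_i\le U_i\text{ for all }i)\ge1-\alpha$ for all distributions $G_1,\dots,G_n$ and each of their $\eta$-trends.
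\end{defi}

For $\eta=0$, we recover the problem of Delong et al.~\cite{DGW}. A small $\eta$ allows each mean to be replaced by an arbitrary value with probability $\eta$.

For $\eta\ge1/2$, every non-decreasing quantile curve with level in $[1-\eta,\eta]$ is an $\eta$-trend. This covers rankings that are only right in distribution, in the sense that $G_1\le_{st}\dots\le_{st}G_n$. In that case, a band containing all $(1-\varepsilon/2)$-trends satisfies $G_i([L_i,U_i])\ge1-\varepsilon$ at every rank $i$.

\section{Scores within the exponential dispersion family}\label{sec scores}

For $Y\sim P_{m,v}$, put $Z=(Y-m)/\sigma(m,v)$ and
\[
\psi=Z^2-\E_{m,v}[Z^3]\,Z-1.
\]
This is the classical overdispersion score, and it is orthogonal to $1$ and $Z$. The third and fourth cumulants of $Y$ are $(\varphi/v)^2VV'$ and $(\varphi/v)^3V(VV')'$, which gives
\begin{equation}\label{rho}
\rho(m,v):=\E_{m,v}[\psi^2]=2+\frac{\varphi}{v}V''(m).
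\end{equation}
As $\psi$ is a quadratic polynomial, $\rho$ is positive for non-binary responses. Table \ref{tab} lists some examples.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\toprule
& normal, Poisson & gamma, neg.~binomial & inverse Gaussian & binomial, $N$ trials\\
\midrule
$\rho$ & $2$ & $2+2\varphi/v$ & $2+6\varphi m/v$ & $2-2/N$\\
\bottomrule
\end{tabular}
\caption{The quantity \eqref{rho} for selected distributions.}\label{tab}
\end{table}

For finite-sample bounds with unrestricted means, we need a bounded version of $\psi$ whose expectation grows as the true mean moves away from $m$ in either direction. Set $b_\lambda(z)=(1-e^{-\lambda z^2})/\lambda$ for $\lambda\in(0,1]$, and $b_0(z)=z^2$.

\begin{prop}\label{prop score}
For all $m\in\M$, $v\in\V$ and $\lambda\in[0,1]$, there is a unique $y_0\in\R$ such that the score
\[
s_{m,v,\lambda}(y)=b_\lambda\left(\frac{y-y_0}{\sigma(m,v)}\right)
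\]
is uncorrelated with $Y$ under $P_{m,v}$. The point $y_0$ is continuous in $(m,v,\lambda)$. For non-binary responses, the loss
\[
\ell_{m,v,\lambda}(\mu)=\E_{\mu,v}[s_{m,v,\lambda}(Y)]-\E_{m,v}[s_{m,v,\lambda}(Y)]
\]
satisfies
\begin{equation}\label{Q}
\ell_{m,v,\lambda}'(\mu)=(\mu-m)\,Q(\mu,m,v,\lambda),
\end{equation}
where $Q$ is continuous and strictly positive on $\M\times\M\times\V\times[0,1]$. Moreover, $Q(m,m,v,0)=\rho(m,v)/\sigma^2(m,v)$.
\end{prop}

Hence, the loss vanishes only at $m$, and it is strictly monotone on each side of $m$ over the entire mean parameter space. This shape reflects the variation diminishing property of exponential families, see Karlin \cite{Kar}; we give a short direct proof.

The next lemma serves our lower bounds. It says that small centered fluctuations of the mean are only visible at second order.

\begin{lemma}\label{lemma mix}
For every compact interval $K\subset\M$, there are $u_0\in(0,1]$ and $C>0$ with the following property. Let $m\in K$ and $v\in\V$, and let $u$ be a random variable with $|u|\le u_0$. Then $m+u\in\M$, and the density $\Lambda$ of the mixture $\E[P_{m+u,v}]$ with respect to $P_{m,v}$ satisfies, in $L^2(P_{m,v})$,
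\[
\left\|\Lambda-1-\E[u]\frac{Z}{\sigma}-\E[u^2]\frac{\psi}{2\sigma^2}\right\|\le C\,\E|u|^3
\qquad\text{and}\qquad
\|\Lambda-1\|\le C\left(|\E[u]|+\E[u^2]\right).
\]
For binary responses, $\Lambda=1+\E[u]Z/\sigma$.
\end{lemma}

\section{Calibration bands under a noisy ranking}\label{sec bands}

\subsection{Construction of the bands}

Fix a sequence $f_0,f_1,\dots$ that is uniformly dense in the continuous functions $[-\infty,\infty]\to[0,1]$. We take $f_0=\Phi$ and $f_1=1-\Phi$, where $\Phi$ is the standard normal distribution function. Let $\F_n$ consist of $f_0,\dots,f_n$ and of the scores
\[
(y,v)\mapsto s_{m,v,1}(y),\qquad m\in\M\cap\{j/n: j\in\mathbb Z,\ |j|\le n^2\}.
\]
We view all elements of $\F_n$ as functions of $(y,v)$ with values in $[0,1]$. For $f\in\F_n$ and $t\in\M$, define
\[
H^{+}_{f,v}(t)=(1-\eta)\inf_{\mu\in\M,\,\mu\ge t}\E_{\mu,v}[f(Y,v)]+\eta\inf_{\mu\in\M}\E_{\mu,v}[f(Y,v)].
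\]
This is the lowest expected score when the mean is at least $t$ with probability $1-\eta$ or more. Define $H^-_{f,v}(t)$ in the same way with $\mu\le t$. For non-binary responses and $f=s_{m,v,1}$, Proposition \ref{prop score} gives
\begin{equation}\label{H explicit}
H^+_{f,v}(t)=\E_{m,v}[f(Y,v)]+(1-\eta)\,\ell_{m,v,1}(t),\qquad t\ge m.
\end{equation}

Put $\delta=\alpha/(5n^4)$. For $j\le k$, let $T^{\pm}_{j:k}$ be the set of all $t\in\M$ such that
\begin{equation}\label{reject}
\sum_{l=j}^k\left(H^{\pm}_{f,v_l}(t)-f(Y_l,v_l)\right)>\sqrt{\frac{(k-j+1)\log(1/\delta)}{2}}\qquad\text{for some }f\in\F_n.
\end{equation}
With the conventions $\inf\emptyset=\sup\M$ and $\sup\emptyset=\inf\M$, our band is
\begin{equation}\label{band}
L_i^\eta=\sup\bigcup_{j\le k\le i}T^-_{j:k}\qquad\text{and}\qquad U_i^\eta=\inf\bigcup_{i\le j\le k}T^+_{j:k}.
\end{equation}

\begin{theo}\label{theo valid}
In model \eqref{model}, for every $n$ and all $G_1,\dots,G_n$,
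\[
\p\Bigl(L_i^\eta\le q_i\le U_i^\eta\ \text{ for all }i,\text{ all }\eta\in[0,1)\text{ and all }\eta\text{-trends }q\Bigr)\ge1-\alpha.
\]
\end{theo}

\subsection{Main result}

In this subsection, the responses are either binary or non-binary. The following function measures how much one response reveals about a displacement $w>0$ of the trend:
\[
d_\eta(w)=\begin{cases}
w,& w\ge\eta,\\
w^2/\eta,& w<\eta,\text{ non-binary responses},\\
0,& w<\eta,\text{ binary responses}.
\end{cases}
\]
To understand it, suppose that the trend moves up by $w<\eta$. A fraction $\eta$ of the means can offset this by moving down by about $w/\eta$. The expected response is then unchanged, and what remains is an additional variance of order $w^2/\eta$ in the means. The next two theorems show that $d_\eta$ governs both what is achievable and what is not.

\begin{theo}\label{theo upper}
Let $K\subset\M$ be a compact interval and $\eta_0<1$. There are constants $c,C>0$, depending only on $\kappa,\varphi,\V,K$ and $\eta_0$, with the following property. Suppose that each $G_i$ is supported in $K$, with mean $\bar\mu_i$ and variance at most $\varsigma^2$. Then, with probability at least $1-\alpha$,
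\[
U_i^\eta\le\bar\mu_i+Cw\qquad\text{and}\qquad L_k^\eta\ge\bar\mu_k-Cw
\]
hold for all $\eta\le\eta_0$, $i\le k$ and $w\in(0,c]$ such that $\bar\mu_i,\dots,\bar\mu_k$ lie in an interval of length $w$ and
\begin{equation}\label{condition}
d_\eta(w)\ge\max\left\{\varsigma^2,\ \sqrt{\frac{\log(n/\alpha)}{k-i+1}}\right\}.
\end{equation}
\end{theo}

\begin{theo}\label{theo lower}
Let $K\subset\M$ be a compact interval. There is a constant $c>0$, depending only on $\kappa,\varphi,\V$ and $K$, with the following property. Let $\mu_1\le\dots\le\mu_n$ be deterministic means in $K$, $\eta\in[0,1)$ and $w\in(0,1]$. Let $I$ be a non-empty set of indices whose windows $W_i=\{j\ge i:\mu_j<\mu_i+w\}$ are disjoint and satisfy
\[
|W_i|\,d_\eta(w)^2\le1+\log|I|,\qquad i\in I.
\]
Then every $\eta$-honest band satisfies
\[
\p\bigl(U_i\ge\mu_i+cw\text{ for some }i\in I\bigr)\ge1-\alpha-\tfrac14|I|^{-1/4}.
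\]
\end{theo}

Together, these two bounds give the phase transition.

\begin{cor}\label{cor rates}
Let $\mu_i=g(i/n)$, where $g:[0,1]\to\M$ has a continuous and strictly positive derivative. Fix $0<x_1<x_2<1$ and $\eta_0<1$, let $\eta=\eta_n\in[0,\eta_0]$, and put
\[
w_n=\begin{cases}
\max\left\{(\log n/n)^{1/3},\ (\eta^2\log n/n)^{1/5}\right\},&\text{for non-binary responses},\\[1mm]
\max\left\{(\log n/n)^{1/3},\ \eta\right\},&\text{for binary responses}.
\end{cases}
\]
There are $c,C>0$, independent of $n$ and $\eta$, such that for all large $n$,
\[
\p\Bigl(\max_{x_1\le i/n\le x_2}(U^\eta_i-L^\eta_i)\le Cw_n\Bigr)\ge1-\alpha,
\]
while every sequence of $\eta$-honest bands satisfies
\[
\p\Bigl(\max_{x_1\le i/n\le x_2}(U_i-L_i)\ge cw_n\Bigr)\ge1-2\alpha-o(1).
\]
\end{cor}

The lower bound holds at means that are in fact ranked correctly. The additional width is therefore the price of not knowing that the ranking is right, and no $\eta$-honest method can adapt it away.

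If the means do fluctuate around a Lipschitz curve, with a small variance $\varsigma^2$, then Theorem \ref{theo upper} adds a term of order $\varsigma\sqrt\eta+\varsigma^2$ to $w_n$ in the non-binary case. We do not claim that this term is optimal. In fact, it disappears in the limit for many families, as we show next.

\subsection{Convergence to the quantile curves of the true means}

\begin{theo}\label{theo consistent}
Suppose that all volumes equal a fixed $v$ and that the support of the responses contains an infinite arithmetic progression. Let $G_i=G(i/n)$, where $G(\cdot)$ is weakly continuous at $x\in(0,1)$ and $G(x)$ has compact support in $\M$. Then, for fixed $\eta\in[0,1)$ and $t\in\M$,
\begin{align*}
G(x)([t,\infty))<1-\eta\quad&\Longrightarrow\quad\p\bigl(U^\eta_{\lceil nx\rceil}\le t\bigr)\to1,\\
G(x)((-\infty,t])<1-\eta\quad&\Longrightarrow\quad\p\bigl(L^\eta_{\lceil nx\rceil}\ge t\bigr)\to1.
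\end{align*}
\end{theo}

The support condition holds in the normal, Poisson, negative binomial, gamma, inverse Gaussian and Tweedie compound Poisson cases. For $\eta<1/2$, the band thus collapses to the trend even though a fixed fraction of the means is misranked. For $\eta\ge1/2$, it eventually excludes every value outside the range between the $(1-\eta)$- and $\eta$-quantiles of the true means.

\section{Regression modeling without a ranking function}\label{sec free}

\subsection{Construction of the bands}

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d., with features $X_i\sim P_X$ in a measurable space $\X$ and
\[
Y_i\mid X_i=x\ \sim\ P_{\mu^*(x),v(x)}.
\]
The volume $v:\X\to\V$ is a known measurable function, and $\mu^*:\X\to\M$ is any measurable function. A band $\B$ assigns an interval $\B(x)$ to each feature, jointly measurably in $x$ and the data. It may be randomized.

A change of $\mu^*$ on a set of probability much smaller than $1/n$ cannot be detected, so we have to tolerate some exceptions. For $\varepsilon\in(0,1)$, we call $\B$ an {\it $\varepsilon$-band} if
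\begin{equation}\label{eps band}
\p\Bigl(P_X\{x:\mu^*(x)\notin\B(x)\}\le\varepsilon\Bigr)\ge1-\alpha\qquad\text{for every measurable }\mu^*.
\end{equation}

Assume that the responses are non-binary. Let $\widehat\mu:\X\to K$ be a measurable regression function with values in a compact interval $K\subset\M$. It is fixed, or fitted on independent data on which we condition. Choose a continuous function $\omega:\M\times\V\to(0,\infty)$, which determines the shape of the band. For example, $\omega=1$ measures absolute errors, and $\omega(m,v)=m$ measures relative errors of positive means.

Put $\gamma=2\sigma^2/(\rho\omega^2)$ and
\[
\lambda=n^{-1/8},\qquad \beta=\frac{\alpha}{3}\,n^{-1/6},\qquad B=\frac2\lambda\max_{K\times\V}\gamma.
\]
With $(m,v)=(\widehat\mu(x),v(x))$, define
\[
S(x,y)=\gamma(m,v)\bigl(s_{m,v,\lambda}(y)-\E_{m,v}[s_{m,v,\lambda}(Y)]\bigr)\quad\text{and}\quad
\ell_x(\mu)=\gamma(m,v)\,\ell_{m,v,\lambda}(\mu).
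\]
The observable score $S_i=S(X_i,Y_i)$ is conditionally unbiased for the unobservable loss $\ell_{X_i}(\mu^*(X_i))$. Writing $z_\alpha=\Phi^{-1}(1-\alpha)$, we bound the average loss by
\[
R=\frac1n\sum_{i=1}^nS_i+z_{\alpha-2\beta}\frac{\widehat\tau}{\sqrt n}+\frac{B}{n\beta^{3/2}},
\qquad\text{where}\quad
\widehat\tau^2=\frac1n\sum_{i=1}^nS_i^2+B^2\sqrt{\frac{\log(1/\beta)}{2n}}.
\]
Bounds that combine finite-sample validity with asymptotic efficiency in this way go back to Romano--Wolf \cite{RW}. With $R_+=\max\{R,0\}$, our band is
\begin{equation}\label{free band}
\B_\varepsilon(x)=\{\mu\in\M:\ell_x(\mu)\le R_+/\varepsilon\}.
\end{equation}
By Proposition \ref{prop score}, this is an interval containing $\widehat\mu(x)$. We write $|\cdot|$ for the length of an interval and $\|\cdot\|_2$ for the norm of $L^2(P_X)$.

\begin{theo}\label{theo free}
Let the responses be non-binary.
\begin{itemize}
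\item[(a)] For every $n$, $P_X$ and $\mu^*$, with probability at least $1-\alpha$,
\[
P_X\{x:\mu^*(x)\notin\B_\varepsilon(x)\}\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1).
\]
The same holds conditionally on the features, with $P_X$ replaced by their empirical distribution.
\item[(b)] There are $c,C>0$, depending only on $\kappa,\varphi,\V,K,\omega$ and $\alpha$, such that $|\B_\varepsilon(x)|\le C\sqrt{R_+/\varepsilon}$ for all $x$ whenever $R_+\le c\varepsilon$. If $\mu^*$ takes values in $K$, then
\[
\E[R_+]\le C\left(\|\widehat\mu-\mu^*\|_2^2+n^{-1/2}\right).
\]
\end{itemize}
\end{theo}

For Euclidean features, one can fit a universally consistent estimator (Stone \cite{Sto}) on half of the data and clip it to $K$. The band is then valid for every mean function, and its width tends to zero in probability at every mean function with values in $K$. A ranking may still help to build $\widehat\mu$, for example through the isotonic recalibration of W\"uthrich--Ziegel \cite{WZ}. A poor ranking then widens the band, but it does not invalidate it.

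\subsection{Optimal width}

\begin{theo}\label{theo length}
Let $P_X$ be non-atomic, and let $\mu^*$ take values in a compact interval $K\subset\M$. There is $c>0$, depending only on $\kappa,\varphi,\V$ and $K$, such that every $\varepsilon$-band satisfies
\[
\p\left(\int|\B(x)|\,dP_X(x)\ge c(1-\varepsilon)n^{-1/4}\right)\ge\frac34-\alpha.
\]
For binary responses, this holds with $n^{-1/4}$ replaced by $1$.
\end{theo}

The binary statement is a version of the impossibility result of Barber \cite{Bar}. Theorem \ref{theo free} shows that it extends to no non-binary member of the EDF.

We now turn to the constant. Put $\omega^*(x)=\omega(\mu^*(x),v(x))$ and
\[
\tau^2(x)=\frac{4\sigma^4}{\rho\,\omega^4}\bigl(\mu^*(x),v(x)\bigr),\qquad\bar\tau^2=\int\tau^2(x)\,dP_X(x).
\]
For $r>0$, consider the fraction of the population at which a band reaches further than $rn^{-1/4}\omega^*$ from the truth,
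\[
N_r(\B)=P_X\Bigl\{x:\B(x)\not\subseteq\bigl[\mu^*(x)-rn^{-1/4}\omega^*(x),\ \mu^*(x)+rn^{-1/4}\omega^*(x)\bigr]\Bigr\}.
\]

\begin{theo}\label{theo sharp}
Let the responses be non-binary. Fix $P_X$, a mean function $\mu^*:\X\to K$, $\varepsilon\in(0,1)$ and $r>0$.
\begin{itemize}
\item[(a)] If $\widehat\mu=\widehat\mu_n$ satisfies $\|\widehat\mu_n-\mu^*\|_2=o(n^{-1/4})$, then for every $\xi\in(0,1)$,
\[
\lim_{n\to\infty}\p\bigl(N_r(\B_\varepsilon)\le\xi\bigr)=\Phi\left(\frac{\varepsilon r^2}{\bar\tau}-z_\alpha\right).
\]
\item[(b)] If $P_X$ is non-atomic and $\varepsilon\sup_x\tau^2(x)<\bar\tau^2$, then every sequence of $\varepsilon$-bands $\B_n$ satisfies
\[
\lim_{\xi\downarrow0}\ \limsup_{n\to\infty}\p\bigl(N_r(\B_n)\le\xi\bigr)\le\Phi\left(\frac{\varepsilon r^2}{\bar\tau}-z_\alpha\right).
\]
\end{itemize}
\end{theo}

The two bounds agree for every $r$. In the limit, our band therefore has the stochastically smallest radius around the true means, even among bands designed with knowledge of $P_X$ and tailored to $\mu^*$. The condition in (a) is met, in probability, by an estimator with error of order $k^{-1/3}$ trained on $k=n^{7/8}$ additional observations.

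The condition on $\varepsilon$ in (b) always holds for the shape $\omega=\sigma\rho^{-1/4}$, for which $\tau\equiv2$. For this shape, the smallest radius attainable with limiting probability $p>\alpha$ is
\[
\sqrt{\frac{\varphi V(\mu)}{v}}\ \left(\frac{4\,(z_\alpha+\Phi^{-1}(p))^2}{\varepsilon^2\,n\,\bigl(2+\varphi V''(\mu)/v\bigr)}\right)^{1/4}
\]
at a feature with true mean $\mu$ and volume $v$.

\section{Statistical tests for the ranking and for calibration}\label{sec tests}

Theorem \ref{theo valid} holds for all $\eta$ at once. If the bounds \eqref{band} cross at some $\eta$, we can thus reject that an $\eta$-trend exists. The supremum of these values is a lower confidence bound for the noise level of the ranking. Likewise, if the mean estimates leave the band at level $\eta$, then ranking errors of frequency $\eta$ do not explain the discrepancy.

Theorem \ref{theo free} gives a test with approximate calibration in the alternative. For a tolerance $w>0$, consider
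\[
\mathbb H_0:\ P_X\bigl\{x:|\mu^*(x)-\widehat\mu(x)|>w\,\omega(\widehat\mu(x),v(x))\bigr\}>\varepsilon.
\]
We reject if $\B_\varepsilon(x)$ lies within the tolerance for all $x$. This test has level $\alpha$ at every sample size. Unlike the corresponding test of Delong et al.~\cite{DGW}, it needs no ranking function.

At a calibrated model and for $w=rn^{-1/4}$, the proof of Theorem \ref{theo sharp}(a) shows that its power tends to $\Phi(\varepsilon r^2/\bar\tau-z_\alpha)$. Under the conditions of part (b), no level-$\alpha$ test does better. Indeed, any such test defines an $\varepsilon$-band, by reporting the tolerance intervals upon rejection and $\M$ otherwise.

Power $p$ thus requires roughly $n=\bar\tau^2(z_\alpha+\Phi^{-1}(p))^2/(\varepsilon^2w^4)$ observations, which can be a large number. For Poisson counts with one expected claim per policy and relative errors, we have $\bar\tau^2=2$. With $w=0.2$, $\varepsilon=0.1$, $\alpha=0.05$ and $p=0.8$, this asymptotic formula gives about $770{,}000$ policies.

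\section{Conclusion}\label{sec conclusion}

For non-binary members of the EDF, calibration bands do not need an exact ranking. At smooth increasing means, a ranking that is only known to be right in distribution gives simultaneous bands of width $(\log n/n)^{1/5}$. The usual order $(\log n/n)^{1/3}$ is retained if and only if the tolerated frequency of ranking errors is at most of that same order. Without any ranking, a good regression function yields a band of width $n^{-1/4}$ for all but a fraction $\varepsilon$ of the population.

These gains come from the known distribution of the responses, and our guarantees do not cover an estimated or misspecified dispersion parameter. We have not optimized the constants or the computational cost of the band \eqref{band}. It also remains open to find the best rate in Theorem \ref{theo consistent}.

\appendix
\section{Proofs}

We use two standard facts about the EDF. First, the cumulant generating function of $P_{\mu,v}$ is continuous in $(\mu,v)$ and finite on a locally uniform neighborhood of zero. Consider a function that is jointly continuous in $y$ and some parameters, with locally uniform polynomial growth in $y$. Its expectation under $P_{\mu,v}$ is then continuous in $(\mu,v)$ and in those parameters.

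Second, differentiating \eqref{density} gives, for $f$ of polynomial growth,
\begin{equation}\label{derivatives}
\frac{\partial}{\partial\mu}\E_{\mu,v}[f(Y)]=\frac{\E_{\mu,v}[f(Y)Z]}{\sigma}
\qquad\text{and}\qquad
\frac{\partial^2}{\partial\mu^2}\E_{\mu,v}[f(Y)]=\frac{\E_{\mu,v}[f(Y)\psi]}{\sigma^2},
\end{equation}
where $Z$, $\psi$ and $\sigma$ are taken at $(\mu,v)$.

\begin{proof}[\bf Proof of Proposition \ref{prop score}]
Write $y_0=m+\sigma(m,v)z_0$ and $D(z_0)=\E_{m,v}[Zb_\lambda(Z-z_0)]$. For $\lambda=0$, we have $D(z_0)=\E_{m,v}[Z^3]-2z_0$. For $\lambda>0$, the sign of $D(z_0)$ is opposite to that of the mean of $Z$ after tilting its distribution by $\exp(-\lambda z^2+2\lambda z_0z)$. As $z_0$ runs through $\R$, this mean increases strictly and continuously from $\operatorname{ess\,inf}Z<0$ to $\operatorname{ess\,sup}Z>0$. In both cases, $D$ has a unique zero and changes sign there. As $D$ is jointly continuous in $(z_0,m,v,\lambda)$, this zero is continuous in $(m,v,\lambda)$.

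Now let the responses be non-binary, and abbreviate $s=s_{m,v,\lambda}$ and $\ell=\ell_{m,v,\lambda}$. Let $\mu$ be any stationary point of $\ell$. By \eqref{derivatives}, $s(Y)$ is uncorrelated with $Y$ under $P_{\mu,v}$. The centered variable $\psi$ at $(\mu,v)$ differs from $(Y-y_0)^2/\sigma^2(\mu,v)$ by an affine function of $Y$. Hence
\[
\ell''(\mu)=\frac{\operatorname{Cov}_{\mu,v}\bigl(s(Y),(Y-y_0)^2\bigr)}{\sigma^4(\mu,v)}.
\]
The score is a strictly increasing function of $(Y-y_0)^2$. This square is not constant, because the support has at least three points. So the covariance is strictly positive, and every stationary point is a strict local minimum.

Two strict local minima would enclose a local maximum. Therefore $m$ is the only stationary point, and $\ell'(\mu)$ has the sign of $\mu-m$. It follows that
\[
Q(\mu,m,v,\lambda)=\int_0^1\ell''(m+u(\mu-m))\,du
\]
is strictly positive and satisfies \eqref{Q}. It is continuous by \eqref{derivatives}. Finally, for $\lambda=0$ we have $s(Y)-\E_{m,v}[s(Y)]=\psi$, so that $\ell''(m)=\rho/\sigma^2$.
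\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lemma mix}]
For deterministic $u$, put $\Lambda_u=dP_{m+u,v}/dP_{m,v}$. Its first two derivatives at $u=0$ are $Z/\sigma$ and $\psi/\sigma^2$. Its third derivative is $\Lambda_u$ times a cubic polynomial in $Y$.

For small $u_0$, the coefficients of this polynomial and $\E_{m,v}[\Lambda_u^4]$ are bounded uniformly in $m\in K$, $v\in\V$ and $|u|\le u_0$. By the Cauchy--Schwarz inequality, the third derivative is then bounded in $L^2(P_{m,v})$. Taylor's formula and averaging over $u$ give the first bound, which implies the second one. For binary responses, both probabilities are affine in the mean, so $\Lambda_u$ is affine in $u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo valid}]
There are at most $n^2(2n^2+n+2)\le5n^4$ triples $(f,j,k)$. By Hoeffding's inequality, with probability at least $1-\alpha$, all of them satisfy
\begin{equation}\label{hoeffding}
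\sum_{l=j}^k\bigl(\E[f(Y_l,v_l)]-f(Y_l,v_l)\bigr)\le\sqrt{\frac{(k-j+1)\log(1/\delta)}2}.
\end{equation}
This event does not depend on $\eta$. Let $q$ be an $\eta$-trend and $t\le q_i$. For all $l\ge i$, we have $\p(\mu_l\ge t)\ge1-\eta$, and hence $\E[f(Y_l,v_l)]\ge H^+_{f,v_l}(t)$. On the event \eqref{hoeffding}, the point $t$ thus belongs to no set $T^+_{j:k}$ with $j\ge i$. This proves $U_i^\eta\ge q_i$. The argument for $L_i^\eta$ is symmetric.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo upper}]
Choose $r_0\in(0,1]$ such that $K'=K+[-3r_0,3r_0]\subset\M$, and write $d=d_\eta(w)$ and $N=k-i+1$. Since $d\le w$, condition \eqref{condition} gives $n\ge(\log2)/w^2$. For small $c$, we therefore have
\[
n\ge5,\qquad K'\subset[-n,n],\qquad 1/n\le w\le r_0,\qquad\log(1/\delta)\le5\log(n/\alpha).
\]

We work on the event where \eqref{hoeffding} holds for all triples with the sign of the summands reversed. This event also has probability at least $1-\alpha$. Put $t=\bar\mu_i+Cw$ and $p=\bar\mu_i+w$. We choose $C>1$ below, and then decrease $c$ so that $t\in K'$. Since $\sqrt{2\log(1/\delta)/N}\le\sqrt{10}\,d<4d$, we obtain $U_i^\eta\le t$ as soon as some $f\in\F_n$ satisfies
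\begin{equation}\label{gap}
H^+_{f,v_l}(t)-\E[f(Y_l,v_l)]\ge4d\qquad\text{for all }i\le l\le k.
\end{equation}

{\it Case $w\ge\eta$.} Here $d=w$. Take $f=\Phi$, and set $F(\mu)=\E_{\mu,v_l}[\Phi(Y)]$. By \eqref{derivatives}, $F$ is increasing on $\M$. There are also constants $a,A>0$ with $F'\ge a$ and $|F''|\le A$ on $K'$, uniformly in the volume. Using $\eta\le w$ and $\varsigma^2\le w$, we get
\[
H^+_{f,v_l}(t)\ge F(t)-w\qquad\text{and}\qquad\E[F(\mu_l)]\le F(\bar\mu_l)+A\varsigma^2\le F(p)+Aw.
\]
The left side of \eqref{gap} is thus at least $(a(C-1)-1-A)w$, which exceeds $4d$ for large $C$.

{\it Case $w<\eta$.} As $d>0$, the responses are non-binary and $d=w^2/\eta$. Since $1/n\le w$, there is a grid point $m\in K'$ with
\[
r_0w/\eta+w\le\bar\mu_i-m\le r_0w/\eta+2w.
\]
Then $m\le\bar\mu_l\le p$ for $i\le l\le k$, and $r_0w/\eta\le p-m\le4w/\eta$. Take the score with center $m$, and write $\ell=\ell_{m,v_l,1}$.

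By Proposition \ref{prop score} and compactness, there are $a,A>0$ with $a\le Q\le A$ and $|\ell''|\le A$ for all means and centers in $K'$ and all volumes. Therefore $\E[\ell(\mu_l)]\le\ell(p)+Ad$. By \eqref{H explicit} and \eqref{Q}, the left side of \eqref{gap} is at least
\begin{align*}
(1-\eta)\bigl(\ell(t)-\ell(p)\bigr)-\eta\,\ell(p)-Ad
&\ge(1-\eta_0)\,a\,(p-m)(t-p)-\tfrac12\eta A(p-m)^2-Ad\\
&\ge\bigl((1-\eta_0)\,a\,r_0(C-1)-9A\bigr)d.
\end{align*}
This exceeds $4d$ for large $C$.

The bound for $L_k^\eta$ follows on the same event, using $1-\Phi$ and centers to the right of $\bar\mu_k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo lower}]
Let $c\le u_0$, with $u_0$ from Lemma \ref{lemma mix}. For each $i\in I$, we define an alternative distribution $\p_i$ of the data. Put $t=\mu_i+cw$. We only change the means with $j\ge i$ and $u_j:=t-\mu_j>0$. These indices lie in $W_i$, and $u_j\le cw$.

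If $w\ge\eta$, replace $\mu_j$ by $t$. If $w<\eta$, replace it by a random mean with distribution
\[
(1-\eta)\,\delta_t+\eta\,\delta_{\mu_j-(1-\eta)u_j/\eta},
\]
where $\delta_t$ denotes the point mass at $t$. In the second case, the displacement is bounded by $c$, has mean zero, and has second moment $(1-\eta)u_j^2/\eta\le c^2w^2/\eta$. In both cases, the sequence given by $q_j=\mu_j$ for $j<i$ and $q_j=\max\{\mu_j,t\}$ for $j\ge i$ is an $\eta$-trend under $\p_i$. Hence, the event
\[
A=\{U_i<\mu_i+cw\text{ for all }i\in I\}
\]
has probability at most $\alpha$ under every $\p_i$.

By Lemma \ref{lemma mix}, each changed response has $\chi^2$-divergence at most $C'c^2d_\eta(w)^2$ from its original distribution, for a constant $C'$. Choose $c$ with $C'c^2\le1/10$. Then $\chi^2(\p_i,\p)\le(e|I|)^{1/10}-1$.

The windows are disjoint, so the likelihood ratios $d\p_i/d\p$ are independent under $\p$. The average $\bar\p$ of the alternatives therefore satisfies
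\[
\chi^2(\bar\p,\p)\le\frac{(e|I|)^{1/10}-1}{|I|}\le\frac1{4\sqrt{|I|}}.
\]
The last step uses $e^{(1+x)/10}-1\le e^{x/2}/4$ for $x\ge0$, which follows by comparing the values at zero and the derivatives. The total variation distance is at most $\frac12\sqrt{\chi^2}$, and so $\p(A)\le\alpha+\frac14|I|^{-1/4}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor rates}]
Let $0<g_-\le g'\le g_+$. The function $d_\eta$ is non-decreasing, and $nw_nd_\eta(w_n)^2\ge\log n$. Equality holds unless the responses are binary and $\eta>(\log n/n)^{1/3}$.

For the upper bound, take $w=\max\{1,2g_+\}w_n$. Apply Theorem \ref{theo upper} with $\varsigma=0$ to the windows of $\lfloor nw/g_+\rfloor+1$ indices that start or end at $i$. Condition \eqref{condition} holds for $n\ge1/\alpha$. If $w_n$ is below a small constant, these windows fit into $\{1,\dots,n\}$ and $w\le c$. For large $n$, this can only fail in the binary case, where $\M$ is bounded and the claim is then trivial.

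For the lower bound, suppose first that equality holds above, so that $w_n\le(\log n/n)^{1/5}$. Take $w=\min\{1,g_-/12\}w_n$. For large $n$, we have $|W_i|\le nw_n/6$, and thus $|W_i|d_\eta(w)^2\le(\log n)/6$. There are at least $n^{1/6}$ disjoint windows starting in $[nx_1,nx_2]$. Theorem \ref{theo lower} shows that $U_i\ge\mu_i+cw$ for one of them with probability at least $1-\alpha-o(1)$.

In the remaining case, take $w=\eta/2$ and a single window. Then $d_\eta(w)=0$, so $\p_i=\p$ in the previous proof, and the same conclusion holds with probability at least $1-\alpha$.

Finally, honesty gives $L_i\le\mu_i$ for all $i$ with probability at least $1-\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo consistent}]
We prove the first implication, as the second one is symmetric. Write $G=G(x)$ and $P_G=\int P_{\mu,v}\,dG(\mu)$.

{\it Step 1: compactification.} Let $\overline\M$ be the closure of $\M$ in $[-\infty,\infty]$. The distributions $P_{\mu,v}$ are stochastically increasing in $\mu$, see Proposition 3.4 of \cite{DGW}. They therefore extend weakly continuously to $\overline\M$, as distributions on $[-\infty,\infty]$.

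At an endpoint, the limit is the distribution \eqref{density} if the corresponding endpoint of $\Theta$ belongs to $\Theta$. Otherwise, $|\theta|$ or $\kappa(\theta)$ tends to infinity, and the limit is the point mass at the corresponding end of the support, which may be infinite. The set
\[
\mathcal P=\{P_{G'}:G'\text{ is a distribution on }\overline\M\text{ with }G'([t,\infty])\ge1-\eta\}
\]
is convex and weakly compact.

{\it Step 2: $P_G\notin\mathcal P$.} Suppose that $P_G=P_{G'}$. Remove from $G'$ any endpoints that correspond to point masses. Express $G$ and the remainder of $G'$ in the canonical parameter, and multiply them by $e^{-\kappa(\theta)v/\varphi}$. This gives measures $A$ and $A'$ with
\begin{equation}\label{laplace}
\int e^{\theta yv/\varphi}\,dA(\theta)=\int e^{\theta yv/\varphi}\,dA'(\theta)
\end{equation}
for $P_G$-almost all $y$ in the interior $J$ of the convex hull of the support.

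Both sides are convex in $y$ and finite $P_G$-almost everywhere, so they are finite and continuous on $J$. Hence, \eqref{laplace} holds at all support points in $J$. These include a progression $y_1+kb$, $k\ge0$, with $b\ne0$.

Consequently, $e^{\theta bv/\varphi}$ has the same moments under the finite measures $e^{\theta y_1v/\varphi}dA$ and $e^{\theta y_1v/\varphi}dA'$. It is bounded under the first one, so these moments determine its distribution, and $A=A'$. As $G$ has total mass one, we get $G'=G$. This is incompatible with $G'([t,\infty])\ge1-\eta$.

{\it Step 3: separation.} By the Hahn--Banach theorem, there is a continuous $f:[-\infty,\infty]\to[0,1]$ with
\[
\int f\,dP_G<\min_{P\in\mathcal P}\int f\,dP\le H^+_{f,v}(t).
\]
By density, we may assume that $f\in\F_n$ for all large $n$. Consider the $\lceil\sqrt n\rceil$ indices starting at $\lceil nx\rceil$. The average of $f(Y_l)$ over them converges in probability to $\int f\,dP_G$, by weak continuity of $G(\cdot)$ and Chebyshev's inequality. As $\log(1/\delta)/\sqrt n\to0$, inequality \eqref{reject} holds for $H^+$ with probability tending to one.
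\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo free}]
(a) The $S_i$ are independent and satisfy $|S_i|\le B/2$. Let $T=\sum_i(\E[S_i]-S_i)$, and let $D^2$ be its variance.

If $D<B/\beta$, Chebyshev's inequality gives $\p(T>B\beta^{-3/2})\le\beta$. If $D\ge B/\beta$, we use the Berry--Esseen inequality for independent summands, whose constant is below one. It gives
\[
\p(T>z_{\alpha-2\beta}D)\le\alpha-2\beta+B/D\le\alpha-\beta.
\]
Moreover, $D^2\le\sum_i\E[S_i^2]$, so Hoeffding's inequality yields $\p(n\widehat\tau^2<D^2)\le\beta$. In both cases, with probability at least $1-\alpha$,
\[
\int\ell_x(\mu^*(x))\,dP_X(x)=\frac1n\sum_{i=1}^n\E[S_i]\le R.
\]
The loss is non-negative, so Markov's inequality gives the claim for all $\varepsilon$ on this event. The argument only uses independence and boundedness, and it thus also applies conditionally on the features.

(b) Let $K'\subset\M$ be a compact interval containing $K$ in its interior. By Proposition \ref{prop score}, there are $a,A>0$, independent of $x$ and $\lambda$, with
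\[
a(\mu-\widehat\mu(x))^2\le\ell_x(\mu)\le A(\mu-\widehat\mu(x))^2,\qquad\mu\in K'.
\]
If $R_+/\varepsilon$ is small, the interval $\B_\varepsilon(x)$ contains neither endpoint of $K'$. It then lies in $K'$, and the bound on its length follows.

If $\mu^*$ takes values in $K$, then $0\le\E[S_1]\le A\|\widehat\mu-\mu^*\|_2^2$. Since $0\le b_\lambda(z)\le z^2$ and $y_0$ is bounded, $|S_1|$ is at most a constant times $1+Y_1^2$. Each moment of $S_1$ is therefore bounded uniformly in $n$. Finally, $z_{\alpha-2\beta}\le z_{\alpha/3}$ and
\begin{equation}\label{remainders}
B^2\sqrt{\log(1/\beta)/n}=O(n^{-1/4}\sqrt{\log n}),\qquad B/(n\beta^{3/2})=O(n^{-5/8}).
\end{equation}
Taking expectations of the absolute values of the three terms of $R$ proves the claim.
\end{proof}

The remaining lower bounds use that an arbitrary mean function can imitate a random effect. This randomization idea is taken from Barber \cite{Bar} and Lee--Barber \cite{LB}.

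\begin{lemma}\label{lemma transfer}
Let $P_X$ be non-atomic, $\B$ an $\varepsilon$-band and $(G_x)_{x\in\X}$ a probability kernel on $\M$. If the data are i.i.d.~with $X\sim P_X$ and $Y\mid X=x\sim\int P_{\mu,v(x)}\,dG_x(\mu)$, then
\[
\p\left(\int G_x(\M\setminus\B(x))\,dP_X(x)>\varepsilon\right)\le\alpha.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Denote the integral by $\Delta$. Generate $Y_i$ with mean $G_{X_i}^{-1}(W_i')$, where the $W_i'$ are independent uniform variables and $G_x^{-1}$ is the quantile function.

Partition $\X$ into $J$ cells of probability $1/J$. To an occupied cell $j$, assign $W_j=W_i'$, where $X_i$ is the first feature in that cell. To the other cells, assign new independent uniform variables. The $W_j$ are then i.i.d.~and independent of the features. Define $\mu_W(x)=G_x^{-1}(W_j)$ on cell $j$.

Redraw, with mean $\mu_W(X_i)$, each response whose feature is not the first in its cell. Given $W$, this produces a sample with mean function $\mu_W$. It coincides with the original sample with probability at least $1-n^2/J$. By \eqref{eps band}, the band computed from the original sample therefore satisfies
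\[
\p\bigl(P_X\{x:\mu_W(x)\notin\B(x)\}>\varepsilon\bigr)\le\alpha+n^2/J.
\]

Given the original sample and the band, the unoccupied cells contribute independent terms in $[0,1/J]$ to this missed mass. Their sum has mean at least $\Delta-n/J$ and variance at most $1/J$. Chebyshev's inequality and $J\to\infty$ give $\p(\Delta>\varepsilon+\iota)\le\alpha$ for every $\iota>0$. It remains to let $\iota\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo length}]
Let $G_x$ be uniform on $[\mu^*(x)-u,\mu^*(x)+u]$, with $u\le u_0$. Under the resulting mixture model, Lemma \ref{lemma transfer} gives $\int|\B(x)|\,dP_X(x)\ge2u(1-\varepsilon)$ with probability at least $1-\alpha$.

By Lemma \ref{lemma mix}, the $\chi^2$-divergence of this sample from the one under $\mu^*$ is at most $(1+C^2u^4)^n-1$. For $u=cn^{-1/4}$ with a small $c$, the total variation distance is thus at most $1/4$. For binary responses, the two distributions coincide for $u=u_0$.
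\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo sharp}]
(a) By the proof of Theorem \ref{theo free}(b), $\E[S_1]=o(n^{-1/2})$ and $\E[S_1^4]$ is bounded. The conditional second moment of $S_1$ is a continuous function of $(\mu^*(x),\widehat\mu_n(x),v(x),\lambda)$ on a compact set. At $\widehat\mu_n(x)=\mu^*(x)$ and $\lambda=0$, it equals $\gamma^2\rho=\tau^2(x)$. Hence $\E[S_1^2]\to\bar\tau^2$.

By \eqref{remainders}, $\widehat\tau\to\bar\tau$ in probability. Lyapunov's central limit theorem then gives
\begin{equation}\label{clt}
\sqrt n\,R\ \Longrightarrow\ \mathcal N(\bar\tau z_\alpha,\bar\tau^2).
\end{equation}

By Proposition \ref{prop score} and the choice of $\gamma$,
\[
\ell_x(\mu)=(1+o(1))\frac{(\mu-\widehat\mu_n(x))^2}{\omega^2(\widehat\mu_n(x),v(x))},
\]
uniformly in $x$, as $\lambda\to0$ and $\mu-\widehat\mu_n(x)\to0$. Together with \eqref{clt} and Theorem \ref{theo free}(b), this shows that the endpoints of $\B_\varepsilon(x)$ are
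\[
\widehat\mu_n(x)\pm\omega(\widehat\mu_n(x),v(x))\sqrt{R_+/\varepsilon}+o_{\p}(n^{-1/4}),
\]
uniformly in $x$.

Now $n^{1/4}(\widehat\mu_n-\mu^*)\to0$ in $P_X$-probability. For every $\iota>0$, it follows that $N_r(\B_\varepsilon)=o_\p(1)$ on $\{\sqrt nR_+\le\varepsilon r^2-\iota\}$, and $N_r(\B_\varepsilon)=1-o_\p(1)$ on $\{\sqrt nR_+\ge\varepsilon r^2+\iota\}$. The claim follows from \eqref{clt}.

(b) Let $\xi$ be small. Choose $r'>r$ and $\varepsilon'>\varepsilon+\xi$ such that $p(x)=\varepsilon'\tau^2(x)/\bar\tau^2\le1$ for all $x$. For large $n$, put $u(x)=r'n^{-1/4}\omega^*(x)$ and
\[
G_x=(1-p(x))\,\delta_{\mu^*(x)}+\frac{p(x)}2\left(\delta_{\mu^*(x)-u(x)}+\delta_{\mu^*(x)+u(x)}\right).
\]
Let $\p'$ be the distribution of the sample in this mixture model. On the event $A_n=\{N_r(\B_n)\le\xi\}$, we have
\[
\int G_x(\M\setminus\B_n(x))\,dP_X(x)\ge\int p\,dP_X-\xi=\varepsilon'-\xi>\varepsilon.
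\]
Lemma \ref{lemma transfer} thus gives $\p'(A_n)\le\alpha$.

By Lemma \ref{lemma mix}, the likelihood ratio of one observation is $1+n^{-1/2}\Gamma$, plus a centered remainder of $L^2$-norm $O(n^{-3/4})$. Here
\[
\Gamma=\frac{p\,r'^2(\omega^*)^2}{2\sigma^2}\,\psi,\qquad
\E[\Gamma^2]=r'^4\int\frac{p^2}{\tau^2}\,dP_X=\left(\frac{\varepsilon'r'^2}{\bar\tau}\right)^2=:D^2.
\]
The largest deviation of these $n$ likelihood ratios from one tends to zero in probability. Expanding the logarithm therefore shows that $\Lambda_n=d\p'/d\p$ satisfies $\log\Lambda_n\Rightarrow\mathcal N(-D^2/2,D^2)$ under $\p$.

For every $k>0$, the Neyman--Pearson argument gives
\[
\p(A_n)\le\p(\Lambda_n\le k)+\frac{\p'(A_n)-\E[\Lambda_n\mathbf 1_{\{\Lambda_n\le k\}}]}{k}.
\]
Take $\log k=D^2/2-Dz_\alpha$. Then $\E[\Lambda_n\mathbf 1_{\{\Lambda_n\le k\}}]\to\alpha$ and $\p(\Lambda_n\le k)\to\Phi(D-z_\alpha)$. Hence $\limsup_n\p(A_n)\le\Phi(D-z_\alpha)$. Letting $r'\downarrow r$, then $\varepsilon'\downarrow\varepsilon+\xi$, and finally $\xi\downarrow0$ gives the result.
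\end{proof}

\end{document}
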